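# A Short Proof of Strong Low Degree Hardness for Gapped States in the SK Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for spin glasses are expected to reach only marginally stable local optima. Huang and Sellke made this precise for the Sherrington–Kirkpatrick model: Lipschitz algorithms and polynomials of degree $o(N)$ find a gapped state with probability $o(1)$. We give a short, self-contained proof of their theorem that uses neither the overlap gap property nor correlated copies of the disorder. The main step is one Gaussian integration by parts, applied to a Gibbs measure localized near the algorithm's output. This bounds the success probability by the moments of the algorithm's Jacobian, and the three parts of the theorem correspond to three choices of moment. The rates also improve. In particular, degree $D$ polynomials succeed with probability $O(D/N)$.

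## 1 Introduction

Glassy systems that are cooled quickly tend to end up in states that are only barely stable [MW15]. Behrens, Arpino, Kivva and Zdeborová [BAKZ22] suggested a computational explanation, namely that no efficient procedure can locate a robustly stable state. The Sherrington–Kirkpatrick (SK) model is a natural test case. It has *gapped states*, at which single spin flips cost an amount of energy bounded away from zero [MSS24, DGZ23], and finding one was conjectured to be hard in [BAKZ22, MSS24].

Huang and Sellke [HS25] established this conjecture for Lipschitz algorithms and for polynomials of degree $o(N)$. Their proof follows the algorithm along a Markov chain of correlated Hamiltonians. We show that one Hamiltonian is enough. The obstruction comes from the classical identity relating the energy of a Gibbs measure to its overlap, which the neighborhood of a gapped state violates.

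### 1.1 Model and Main Results

We work in the setting of [HS25]. Let $g=(g_{ij})\in\mathbb R^{N\times N}$ have IID standard Gaussian entries. The SK Hamiltonian on $\Sigma_N=\{-1,1\}^N$ and its local fields are

$$
H_N(\sigma)=\frac1{\sqrt N}\sum_{i,j=1}^N g_{ij}\sigma_i\sigma_j,
\qquad
L_i(\sigma)=\frac1{\sqrt N}\sum_{j\ne i}(g_{ij}+g_{ji})\sigma_j .
$$

Flipping the $i$-th spin lowers $H_N$ by $2\sigma_iL_i(\sigma)$.

**Definition 1.** Given $\gamma,\delta>0$, call $\sigma\in\Sigma_N$ a **$(\gamma,\delta)$-gapped state** if $\sigma_iL_i(\sigma)<\gamma$ for at most $\delta N$ indices $i$. These states form the set $S(\gamma,\delta;H_N)$.

An algorithm is a measurable map $\mathcal A^\circ:(g,\omega)\mapsto x\in\mathbb R^N$, where the random seed $\omega$ is independent of $g$. It is *deterministic* if it ignores $\omega$. Its output is rounded using IID thresholds $U_1,\dots,U_N\sim\mathsf{Unif}([-1,1])$, independent of $(g,\omega)$:

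$$
\mathcal A(g,\omega,\vec U)_i=
\begin{cases}
1,&\mathcal A^\circ(g,\omega)_i\ge U_i,\\
-1,&\text{otherwise.}
\end{cases}
$$

The terms *$C$-Lipschitz* and *degree $D$ polynomial* refer to the map $g\mapsto\mathcal A^\circ(g,\omega)$ for each fixed $\omega$. Both $\mathbb R^{N\times N}$ and $\mathbb R^N$ carry the unnormalized Euclidean norm, and $D\ge1$ is an upper bound on the degree. The success probability is

$$
p_{\rm solve}=\mathbb P\big[\mathcal A(g,\omega,\vec U)\in S(\gamma,\delta;H_N)\big].
$$

**Theorem 1.1.** *For every $\gamma>0$ there is $\delta>0$ with the following property. For every $C>0$ there are $c_1,C_1,N_1>0$, depending only on $(\gamma,C)$, such that for $N\ge N_1$:*

*(I) Every $C$-Lipschitz $\mathcal A^\circ$ has $p_{\rm solve}\le e^{-c_1N}$.*

*(II) Every deterministic polynomial $\mathcal A^\circ$ of degree $D\le\frac{\log N}{11}$ with $\mathbb E\|\mathcal A^\circ(g)\|^2\le CN$ has*
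$$p_{\rm solve}\le\exp\big(-c_1DN^{1/(D+1)}\big).$$

*(III) Every deterministic polynomial $\mathcal A^\circ$ of any degree $D$ with $\mathbb E\|\mathcal A^\circ(g)\|^2\le CN$ has*
$$p_{\rm solve}\le C_1D/N.$$

This is [HS25, Theorem 1.1] with sharper rates in the last two parts. The bound given there for (II) is $\exp(-\Omega(DN^{1/(3D)}))\le N^{-\Omega(1)}$, which follows from ours since $D+1\le3D$. The bound given there for (III) is $(D/N)^{c}$ for $D=o(N)$, which follows from ours with any fixed $c<1$.

All three parts come from one inequality. A locally Lipschitz map $f:\mathbb R^{N\times N}\to\mathbb R^N$ has a Jacobian $Jf$ almost everywhere, by Rademacher's theorem. We set

$$
M_k(f)=1+\big(\mathbb E\|Jf(g)\|_{\rm op}^k\big)^{1/k}\in[1,\infty].
$$

**Theorem 1.2.** *For every $\gamma>0$ there are $\delta,c>0$ and $K,N_0\ge1$, depending only on $\gamma$, such that the following holds for $N\ge N_0$. If $\mathcal A^\circ$ is deterministic and locally Lipschitz, then for every real $k\ge2$,*

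$$
p_{\rm solve}\le e^{-cN}+\left(\frac{Kk\,M_k(\mathcal A^\circ)}{N}\right)^k. \tag{1.1}
$$

### 1.2 Discussion of Earlier Work

The only earlier proof that we know of is that of [HS25], which uses the ensemble overlap gap property (OGP) of [GS14, CGPR19]. It needs four main ingredients:

- noise stability estimates for rounded algorithms;
- a chaos lemma for weakly correlated disorder;
- a conditional OGP for strongly correlated disorder;
- a positive correlation inequality along a reversible Markov chain.

These are combined through a discrete intermediate value argument, with a different chain for each part of the theorem. None of these steps is needed below. On the other hand, the method of [HS25] also covers discontinuous stable algorithms and several other search problems. We do not address those results, or the theorem on spherical Langevin dynamics in the same paper.

Our only landscape input is that a gapped state has positive energy and is surrounded by an energy barrier (Lemma 2.1). This is not new. Sellke [Sel25, Lemma 2.4] obtained the barrier by the same Taylor expansion, using a submatrix norm bound from [HS25]. He deduced that gapped states are bottlenecks for low-temperature Glauber dynamics. We prove the version we need by two union bounds.

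The energy–overlap identity (1.2) below is classical; see [Pan13]. Hypercontractivity was used to control low degree optimization algorithms in [GJW24], and again in [HS25]. Deriving moment bounds by testing against powers of a function is also a familiar device [AS94]. Our contribution is to apply the energy–overlap identity to a Gibbs measure that follows the algorithm.

A different hardness argument without the OGP was given by Gong, Huang, Li and Sellke [GHLS26] for isolated perceptron solutions. It applies Pitt's correlation inequality to a perturbed instance, and bounds the success probability by a constant less than $1$.

### 1.3 Proof Ideas

For the Gibbs measure $\mu_\tau\propto e^{\beta H_N(\tau)}$, Gaussian integration by parts gives

$$
\mathbb E\sum_\tau\mu_\tau\frac{H_N(\tau)}N
=\beta\,\mathbb E\sum_{\tau,\tau'}\mu_\tau\mu_{\tau'}\left(1-\frac{\langle\tau,\tau'\rangle^2}{N^2}\right). \tag{1.2}
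$$

Now restrict $\mu$ to a small ball around a gapped state. The energy per spin is then about $\gamma/2$ or more. Because flips are costly, the fraction of flipped spins is at most $e^{-\Omega(\beta\gamma)}$, up to an error that vanishes with $\delta$. For large $\beta$ and small $\delta$, the right side of (1.2) is therefore much smaller than the left.

We center the ball at the algorithm's output and repeat the integration by parts, with a cutoff $\phi^k$ that restricts attention to disorders where the algorithm nearly succeeds. Two new terms appear, and they must account for the mismatch. The first comes from the motion of the ball. It is negligible because the boundary of the ball has exponentially small Gibbs weight. The second comes from $\nabla\phi$, and is controlled by the algorithm's Jacobian. Hölder's inequality then gives (1.1).

### 1.4 Notations and Preliminaries

We write $d(\sigma,\tau)=\|\sigma-\tau\|^2/4$ for the Hamming distance on $\Sigma_N$, and $\|\cdot\|_{L^k}$ for $L^k$ norms under the law of $g$. Gradients and divergences are always taken in $g$.

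The diagonal of $g$ only shifts $H_N$ by a constant, so we work with

$$
H_g(x)=\frac1{\sqrt N}\sum_{i\ne j}g_{ij}x_ix_j,\qquad x\in\mathbb R^N.
$$

The algorithm may still depend on the diagonal. For $\tau\in\Sigma_N$ we have $H_g(\tau)=\langle g,v_\tau\rangle$, where $v_\tau=(\tau\tau^\top-I_N)/\sqrt N$. Counting nonzero entries gives

$$
\|v_\tau\|\le\sqrt N,\qquad\|v_\tau-v_\sigma\|^2\le8\,d(\sigma,\tau). \tag{1.3}
$$

Besides the Gaussian tail bound and Hoeffding's inequality, we use the following textbook facts. If $X:\mathbb R^{N\times N}\to\mathbb R^{N\times N}$ is Lipschitz with compact support, then integration by parts gives

$$
\mathbb E\big[\langle g,X(g)\rangle-\operatorname{div}X(g)\big]=0. \tag{1.4}
$$

If $f$ is a real polynomial in $g$ of degree at most $m$, and $k\ge2$, then

$$
\mathbb E\|\nabla f\|^2\le m\,\mathbb Ef^2,
\qquad
\|f\|_{L^k}\le(k-1)^{m/2}\|f\|_{L^2}. \tag{1.5}
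$$

The first bound follows from the Hermite expansion of $f$. The second is Gaussian hypercontractivity [Jan97, Chapter 5].

## 2 Hardness of Finding Gapped States via Integration by Parts

This section proves Theorem 1.2. Decreasing $\gamma$ enlarges $S(\gamma,\delta;H_N)$, so we assume $\gamma\le1$. Fix $\rho\in(0,1)$ such that

$$
\rho\log(2e/\rho)\le\gamma^2/64 .
$$

### 2.1 Gapped States Are Peaks

**Definition 2.** A point $\sigma\in\Sigma_N$ is an **$\varepsilon$-peak** of $g$ if $H_g(\sigma)\ge(\gamma/2-\varepsilon)N$ and

$$
H_g(\tau)\le H_g(\sigma)-\gamma\,d(\sigma,\tau)+\varepsilon N
\qquad\text{for all }\tau\in\Sigma_N\text{ with }d(\sigma,\tau)\le\rho N.
$$

**Lemma 2.1.** *Let $\delta\in(0,1)$. With probability at least $1-2e^{-\gamma^2N/64}$, every $(\gamma,\delta)$-gapped state is a $10\sqrt\delta$-peak of $g$.*

*Proof.* We first show that, with the stated probability,

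$$
4H_g(u)\le\gamma\|u\|^2\qquad\text{for all }u\in\{-1,0,1\}^N\text{ with }\|u\|^2\le\rho N, \tag{2.1}
$$

$$
\sum_{i\in B}\sigma_iL_i(\sigma)\ge-4\sqrt\delta N\qquad\text{for all }\sigma\in\Sigma_N\text{ and }B\subseteq[N]\text{ with }|B|\le\delta N. \tag{2.2}
$$

The centered Gaussian $H_g(u)$ has variance at most $\|u\|^4/N$. So a given $u$ violates (2.1) with probability at most $e^{-\gamma^2N/32}$. The number of choices of $u$ is

$$
\sum_{m\le\rho N}\binom Nm2^m\le(2/\rho)^{\rho N}(1+\rho)^N\le(2e/\rho)^{\rho N}\le e^{\gamma^2N/64}.
$$

The sum in (2.2) equals $N^{-1/2}\sum_{i\ne j}(1_B(i)+1_B(j))g_{ij}\sigma_i\sigma_j$, a centered Gaussian of variance at most $4|B|\le4\delta N$. So each of the at most $4^N$ pairs $(\sigma,B)$ violates (2.2) with probability at most $e^{-2N}$. The total failure probability is at most $e^{-\gamma^2N/64}+4^Ne^{-2N}\le2e^{-\gamma^2N/64}$.

Assume (2.1) and (2.2). Let $\sigma$ be $(\gamma,\delta)$-gapped and let $I\subseteq[N]$. Applying (2.2) to $B=\{i\in I:\sigma_iL_i(\sigma)<\gamma\}$ gives

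$$
\sum_{i\in I}\sigma_iL_i(\sigma)\ge\gamma(|I|-\delta N)-4\sqrt\delta N\ge\gamma|I|-5\sqrt\delta N. \tag{2.3}
$$

For $I=[N]$ the left side is $2H_g(\sigma)$, which gives the first condition of Definition 2.

For the second, suppose $\tau$ differs from $\sigma$ exactly on $I$, where $|I|\le\rho N$. Put $u=(\tau-\sigma)/2$, so that $\|u\|^2=|I|$. Expanding the quadratic form and using (2.3) and (2.1),

$$
H_g(\tau)-H_g(\sigma)=-2\sum_{i\in I}\sigma_iL_i(\sigma)+4H_g(u)\le-\gamma|I|+10\sqrt\delta N. \qquad\square
$$

### 2.2 The Localized Gibbs Measure

Choose $\beta$ large, set $r=\gamma/(64\beta)$, and then choose $\varepsilon>0$ small, so that

$$
\sqrt r+\varepsilon<\frac{\sqrt\rho}4,
\qquad
5\varepsilon+\frac{\log2}\beta\le\frac\gamma4,
\qquad
5\beta\varepsilon+e^{-\beta\gamma/2}\le\frac{\gamma^2}{256}. \tag{2.4}
$$

These constants depend only on $\gamma$. For the rest of this section, $N$ is sufficiently large in terms of $\gamma$.

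Fix a locally Lipschitz map $y:\mathbb R^{N\times N}\to\mathbb R^N$, and write $\Lambda(g)=1+\|Jy(g)\|_{\rm op}$. Later, $y$ will be a continuous approximation to the rounded algorithm. Let $\chi(t)=\min(1,(2-t)_+)$. This function is $1$-Lipschitz, equals $1$ for $t\le1$, and vanishes for $t\ge2$. Define

$$
w_\tau(g)=\chi\left(\frac{2\|\tau-y(g)\|}{\sqrt{\rho N}}\right),
\qquad
Z(g)=\sum_{\tau\in\Sigma_N}w_\tau(g)e^{\beta H_g(\tau)}.
$$

On the open set $\{Z>0\}$, define the localized Gibbs measure and the vector field

$$
\mu_\tau(g)=\frac{w_\tau(g)e^{\beta H_g(\tau)}}{Z(g)},
\qquad
F(g)=\sum_\tau\mu_\tau(g)v_\tau .
$$

On this set $F$ is locally Lipschitz, and $\|F\|\le\sqrt N$ by (1.3).

If all the weights $w_\tau$ were $1$, then (1.2) would say that $\langle g,F\rangle-\operatorname{div}F$ has mean zero. The next lemma gives a deterministic lower bound on this quantity when $y(g)$ is near a peak.

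**Lemma 2.2.** *Suppose $g$ has a $5\varepsilon$-peak $\sigma$ with $\|y(g)-\sigma\|\le2\varepsilon\sqrt N$. Then $Z(g)>0$. If moreover $y$ and all the $w_\tau$ are differentiable at $g$, then*

$$
\langle g,F(g)\rangle-\operatorname{div}F(g)\ge\frac{\gamma N}8-\Lambda(g).
$$

*Proof.* By the triangle inequality and the first condition in (2.4):

- if $d(\sigma,\tau)\le rN$, then $\|\tau-y(g)\|<\frac12\sqrt{\rho N}$, so $w_\tau=1$ in a neighborhood of $g$;
- if $d(\sigma,\tau)>\rho N$, then $\|\tau-y(g)\|>\sqrt{\rho N}$, so $w_\tau=0$ in a neighborhood of $g$.

In particular $Z\ge e^{\beta H_g(\sigma)}>0$. Also, $\nabla w_\tau(g)=0$ unless $\tau$ lies in the shell

$$
T=\{\tau\in\Sigma_N: rN<d(\sigma,\tau)\le\rho N\}.
$$

This shell has little weight. Using the peak property, then $\beta\gamma r/2=\gamma^2/128$, and then the third condition in (2.4),

$$
\begin{aligned}
\theta:=\sum_{\tau\in T}\frac{e^{\beta H_g(\tau)}}Z
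&\le e^{5\beta\varepsilon N-\beta\gamma rN/2}\sum_{\tau\in\Sigma_N}e^{-\beta\gamma d(\sigma,\tau)/2}\\
&=e^{5\beta\varepsilon N-\gamma^2N/128}\big(1+e^{-\beta\gamma/2}\big)^N
\le e^{-\gamma^2N/256}.
\end{aligned} \tag{2.5}
$$

*The energy is large.* We have $\mu_\tau\le e^{\beta(H_g(\tau)-H_g(\sigma))}$, and the entropy of $\mu$ is at most $N\log2$. With the second condition in (2.4), this gives

$$
\langle g,F\rangle=\sum_\tau\mu_\tau H_g(\tau)
\ge H_g(\sigma)+\frac1\beta\sum_\tau\mu_\tau\log\mu_\tau
\ge\left(\frac\gamma2-5\varepsilon-\frac{\log2}\beta\right)N\ge\frac{\gamma N}4. \tag{2.6}
$$

*The divergence is small.* Since $\nabla H_g(\tau)=v_\tau$ and $\sum_\tau\mu_\tau(v_\tau-F)=0$, the quotient rule gives

$$
\begin{aligned}
\operatorname{div}F
&=\frac1Z\sum_\tau\big\langle\nabla\big(w_\tau e^{\beta H_g(\tau)}\big),\,v_\tau-F\big\rangle\\
&=\beta\sum_\tau\mu_\tau\|v_\tau-F\|^2+\sum_{\tau\in T}\frac{e^{\beta H_g(\tau)}}Z\langle\nabla w_\tau,v_\tau-F\rangle .
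\end{aligned}
$$

The mean $F$ minimizes $a\mapsto\sum_\tau\mu_\tau\|v_\tau-a\|^2$. Comparing with $a=v_\sigma$ and using (1.3), the first term is at most

$$
8\beta\sum_\tau\mu_\tau\,d(\sigma,\tau)\le8\beta(r+\theta)N=\frac{\gamma N}8+8\beta N\theta .
$$

The second term is at most $4\theta\Lambda/\sqrt\rho$, because $\|\nabla w_\tau\|\le2\Lambda/\sqrt{\rho N}$ and $\|v_\tau-F\|\le2\sqrt N$.

By (2.5), $\theta(8\beta N+4/\sqrt\rho)\le1$ for large $N$. As $\Lambda\ge1$, we conclude that $\operatorname{div}F\le\gamma N/8+\Lambda$. Subtracting this from (2.6) proves the lemma. $\square$

### 2.3 Main Argument

We now integrate Lemma 2.2 against a cutoff.

**Proposition 2.3.** *Let $E$ be the event that $g$ has an $\varepsilon$-peak $\sigma$ with $\|y(g)-\sigma\|\le\varepsilon\sqrt N$. For every real $k\ge2$,*

$$
\mathbb P[E]\le\left(\frac{16k\,M_k(y)}{\gamma\varepsilon N}\right)^k .
$$

*Proof.* We may assume that $E$ is nonempty and $M_k(y)<\infty$. For large $R$, the set

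$$
\mathcal P=\{(g',\sigma):\ \|g'\|\le R,\ \sigma\text{ is an }\varepsilon\text{-peak of }g'\}\subseteq\mathbb R^{N\times N}\times\mathbb R^N
$$

is nonempty and compact. Let $\Delta(g)$ be the Euclidean distance from $(g,y(g))$ to $\mathcal P$, and put

$$
\phi(g)=\chi\left(\frac{\Delta(g)}{\varepsilon\sqrt N}\right).
$$

Then $\phi=1$ on $E\cap\{\|g\|\le R\}$, and $\phi$ vanishes outside the compact set $V=\{\Delta\le2\varepsilon\sqrt N\}$. Since the distance to a set is $1$-Lipschitz, $\phi$ is locally Lipschitz and

$$
\|\nabla\phi\|\le\frac{\Lambda}{\varepsilon\sqrt N}\qquad\text{almost everywhere.} \tag{2.7}
$$

Every $g\in V$ satisfies the hypothesis of Lemma 2.2. Indeed, there is $(g',\sigma)\in\mathcal P$ such that $\|g-g'\|$ and $\|y(g)-\sigma\|$ are both at most $2\varepsilon\sqrt N$. By (1.3), $|H_g-H_{g'}|\le2\varepsilon N$ on $\Sigma_N$, so $\sigma$ is a $5\varepsilon$-peak of $g$.

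In particular $V\subseteq\{Z>0\}$. Hence $X=\phi^kF$, extended by zero, is a Lipschitz vector field with compact support, and (1.4) reads

$$
\mathbb E\big[\phi^k\big(\langle g,F\rangle-\operatorname{div}F\big)\big]
=k\,\mathbb E\big[\phi^{k-1}\langle\nabla\phi,F\rangle\big].
$$

We bound the left side from below by Lemma 2.2, whose differentiability condition holds almost everywhere. We bound the right side from above using (2.7) and $\|F\|\le\sqrt N$. Since $0\le\phi\le1$, this yields

$$
\frac{\gamma N}8\,\mathbb E[\phi^k]
\le\Big(1+\frac k\varepsilon\Big)\mathbb E[\phi^{k-1}\Lambda]
\le\frac{2k}\varepsilon\,\|\phi\|_{L^k}^{k-1}M_k(y).
$$

The last step uses Hölder's inequality and $\|\Lambda\|_{L^k}\le M_k(y)$. Therefore

$$
\mathbb P\big[E\cap\{\|g\|\le R\}\big]\le\|\phi\|_{L^k}^k\le\left(\frac{16k\,M_k(y)}{\gamma\varepsilon N}\right)^k .
$$

Letting $R\to\infty$ completes the proof. $\square$

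### 2.4 Proof of Theorem 1.2

It remains to handle the rounding. Set $\delta=\varepsilon^2/100$ and $\eta=\varepsilon^2/2$. For fixed thresholds $\vec U$, define

$$
y_{\vec U}(g)_i=\max\left(-1,\ \min\left(1,\ \frac{\mathcal A^\circ(g)_i-U_i}\eta\right)\right).
$$

This is $\mathcal A^\circ$ followed by an $\eta^{-1}$-Lipschitz map. So $y_{\vec U}$ is locally Lipschitz, and $M_k(y_{\vec U})\le M_k(\mathcal A^\circ)/\eta$ for every $\vec U$.

The $i$-th coordinates of $y_{\vec U}(g)$ and $\mathcal A(g,\vec U)$ differ by at most $1$, and they agree unless $|\mathcal A^\circ(g)_i-U_i|<\eta$. Given $g$, these $N$ exceptional events are independent, and each has probability at most $\eta$. By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2N}$,

$$
\|y_{\vec U}(g)-\mathcal A(g,\vec U)\|^2\le2\eta N=\varepsilon^2N. \tag{2.8}
$$

Suppose that $\mathcal A$ succeeds, and that both (2.8) and the conclusion of Lemma 2.1 hold. Then $\mathcal A(g,\vec U)$ is an $\varepsilon$-peak of $g$ within distance $\varepsilon\sqrt N$ of $y_{\vec U}(g)$. Applying Proposition 2.3 conditionally on $\vec U$, we obtain

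$$
p_{\rm solve}\le2e^{-\gamma^2N/64}+e^{-2\eta^2N}+\left(\frac{16k\,M_k(\mathcal A^\circ)}{\gamma\varepsilon\eta N}\right)^k .
$$

For large $N$ this gives (1.1), with $K=16/(\gamma\varepsilon\eta)$ and a suitable $c=c(\gamma)>0$. $\square$

## 3 Lipschitz and Strong Low Degree Hardness

We deduce Theorem 1.1 by choosing $k$ in (1.1). The constants $\delta,c,K$ are those of Theorem 1.2, so they do not depend on $C$. From now on, $N$ is large in terms of $(\gamma,C)$.

### 3.1 Lipschitz Algorithms

*Proof of Theorem 1.1(I).* Fix the seed $\omega$. Then $M_k(\mathcal A^\circ)\le1+C$ for all $k$. Take $k=N/(eK(1+C))$, which is at least $2$ for large $N$. By (1.1), the conditional success probability is at most $e^{-cN}+e^{-k}\le e^{-c_1N}$ for a suitable $c_1>0$. Now average over $\omega$. $\square$

### 3.2 Polynomial Algorithms

Let $\mathcal A^\circ$ be a deterministic degree $D$ polynomial with $\mathbb E\|\mathcal A^\circ\|^2\le CN$. The entries $f_a$ of $J\mathcal A^\circ$ have degree at most $D-1$, and $\|J\mathcal A^\circ\|_{\rm op}^2\le\sum_af_a^2$. For $k\ge2$, the triangle inequality in $L^{k/2}$ and the two bounds in (1.5) give

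$$
\big(\mathbb E\|J\mathcal A^\circ\|_{\rm op}^k\big)^{2/k}
\le\sum_a\|f_a\|_{L^k}^2
\le(k-1)^{D-1}\sum_a\mathbb Ef_a^2
\le(k-1)^{D-1}CDN .
$$

Setting $Q=K^2(1+\sqrt C)^2\ge1$, we find from (1.1) that

$$
p_{\rm solve}\le e^{-cN}+\left(k^2(k-1)^{D-1}\,\frac{QD}N\right)^{k/2}. \tag{3.1}
$$

*Proof of Theorem 1.1(II).* Take

$$
k=\frac1e\left(\frac N{QD}\right)^{1/(D+1)}.
$$

For large $N$ we have $QD\le\sqrt N$. Since also $D+1\le\frac2{11}\log N$, it follows that $k\ge e^{11/4-1}>2$.

The expression in parentheses in (3.1) is at most $k^{D+1}QD/N=e^{-(D+1)}$. Using $(QD)^{1/(D+1)}\le2\sqrt Q$, we get

$$
p_{\rm solve}\le e^{-cN}+e^{-(D+1)k/2}\le e^{-cN}+\exp\left(-\frac{DN^{1/(D+1)}}{4e\sqrt Q}\right).
$$

Finally, $\frac12\log N\le DN^{1/(D+1)}\le\sqrt N\log N$. So for large $N$ the term $e^{-cN}$ is absorbed by taking any $c_1\le1/(8e\sqrt Q)$. $\square$

*Proof of Theorem 1.1(III).* Taking $k=2$ in (3.1) gives $p_{\rm solve}\le e^{-cN}+4QD/N\le5QD/N$ for large $N$. $\square$
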